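\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TG}{T_{\mathrm G}}
\newcommand{\TA}{T_{\mathrm A}}

\title{\bf On the Exact Complexity of the Greedy and Accelerated\\ Multimarginal Sinkhorn Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the worst-case iteration counts of the two algorithms of Lin, Ho, Cuturi and Jordan for approximating multimarginal optimal transport between $m\ge3$ distributions on $n\ge3$ points to accuracy $\eps$. First, the greedy multimarginal Sinkhorn algorithm takes $\Theta(m^{5/2}\eps^{-2}\log n)$ iterations. The known factor $m^3$ can therefore be reduced by $\sqrt m$ and by no more. Second, the accelerated algorithm takes
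\[
\Theta\big(\min\{m^{2}n^{1/3}\eps^{-4/3}(\log n)^{2/3},\ m^{5/2}\eps^{-2}\log n\}\big)
\]
iterations whenever $n/\log n\ge m^{3/2}\eps^{-1/2}$. In particular, its unusual exponents $1/3$ and $4/3$ are sharp. Both lower bounds come from one explicit family of instances, on which the greedy rule ignores about half of the marginals and the monotone search rejects every momentum step after the first. Finally, we show that for fixed $m$ the accelerated rate cannot be improved by changing the regularization parameter or the stopping rule.
\end{abstract}

\section{Introduction}
Multimarginal optimal transport (MOT) asks for the cheapest coupling of $m$ probability vectors $r_1,\dots,r_m\in\mathbb R^n$ under a nonnegative cost tensor $C$:
\begin{equation}\label{eq:mot}
\min_{X\in\mathbb R_+^{n\times\cdots\times n}}\ \langle C,X\rangle\qquad\text{s.t. the $k$-th marginal of $X$ is $r_k$ for all }k\in[m].
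\end{equation}
It underlies free-support Wasserstein barycenters, matching models and density functional theory. A feasible $X$ whose cost is within $\eps$ of the minimum is an \emph{$\eps$-approximate plan}. We normalize $\|C\|_\infty=1$ throughout.

Lin, Ho, Cuturi and Jordan~\cite{LHCJ} gave the first near-linear time guarantee for this problem. Their greedy multimarginal Sinkhorn algorithm needs $O(m^3\eps^{-2}\log n)$ iterations, and they note that the factor $m^3$ appears to be the limit of their techniques~\cite[Remark~4.6]{LHCJ}. Their accelerated algorithm combines the greedy step with Nesterov's momentum and needs $\widetilde O(m^2n^{1/3}\eps^{-4/3})$ iterations. Acceleration normally replaces an iteration count by its square root, so one may suspect that $\eps^{-4/3}$ should be $\eps^{-1}$. This paper decides how far each of the two bounds can be improved.

\paragraph{Upper bounds for the MOT problem.}
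Kostic, Salzo and Pontil~\cite{KSP} removed the dependence on the smallest marginal entry from the analysis of the greedy algorithm. With regularization $\eta$, they make each marginal error at most $\tau$ in $O(m/(\eta\tau))$ iterations. For the sum of the errors, which is the stopping criterion of~\cite{LHCJ}, this gives the same power of $m$ as before. Tupitsa et al.~\cite{TDGU} obtained $\widetilde O(m^2n^{1/2}\eps^{-1})$ iterations with a different accelerated method. Outside the Sinkhorn family, Augustino et al.~\cite{Aug} reach $\widetilde O(m^3n^m\eps^{-1})$ deterministic and $\widetilde O(m^2n^m\eps^{-1})$ randomized time. Our subject is the exact behavior of the two Sinkhorn algorithms, and we do not improve on these running times.

\paragraph{Lower bounds.}
The query lower bounds of~\cite{Aug} account for the factor $n^m$ at fixed $m$ and $\eps$, but do not address the number of iterations. For two marginals, sharp rates of the unaccelerated iteration are known in several regimes~\cite{He,Wang}. The exponent $4/3$ reflects the $O(t^{-3/2})$ bound on the smallest gradient norm of Nesterov's method~\cite{KF}, whose sharpness over all smooth convex functions is studied by Du~\cite{Du}. That setting has neither the structure of an MOT dual nor exact block minimization and monotone search, each of which could make the algorithm faster. We know of no earlier matching lower bound for either algorithm of~\cite{LHCJ} when $m\ge3$.

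\paragraph{Contribution.} Put
\begin{equation}\label{eq:UV}
U=\frac{m^{5/2}\log n}{\eps^2},\qquad V=\frac{m^2n^{1/3}(\log n)^{2/3}}{\eps^{4/3}}.
\end{equation}
\begin{enumerate}
\item The greedy algorithm takes $\Theta(U)$ iterations in the worst case, for all $m,n\ge3$ and all sufficiently small $\eps$ (Theorem~\ref{thm:mot}).
\item The accelerated algorithm takes $\Theta(\min\{U,V\})$ iterations when $n/\log n\ge m^{3/2}\eps^{-1/2}$ (Theorem~\ref{thm:mot}). The upper bound holds for all $n$, so this algorithm also runs in near-linear time. For the regularized problem we obtain matching bounds already for $n\ge m$, which includes $3\times3\times3$ tensors (Theorem~\ref{thm:lower}).
\item For fixed $m$, the lower bound applies to the cost of the rounded accelerated iterates, whatever regularization parameter is prescribed (Theorem~\ref{thm:tuning}). Stopping earlier therefore does not help.
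\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:prelim} recalls the dual problem and the algorithms. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:tuning} treats other parameters and stopping rules, and Section~\ref{sec:concl} lists what remains open.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\osc(f)=\max f-\min f$ and $\sigma(v)=e^v/(1+e^v)$. The Kullback--Leibler divergence is $\KL$, and $\kl(a\|b)$ is its value on Bernoulli laws with means $a$ and $b$. Functions act on vectors entrywise. The constants in $O$, $\Omega$ and $\Theta$ are absolute, except in Section~\ref{sec:tuning}, and $\widetilde O$ hides logarithms.

\section{Preliminaries}\label{sec:prelim}
This section fixes the setting of~\cite{LHCJ} and states the facts that we take from it.

\subsection{The regularized dual problem}
Let $\eta>0$ be the regularization parameter, and suppose that the smallest entry $r_{\min}$ of the marginals is positive. Set
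\[
\Lambda=1/\eta,\qquad R=\Lambda+\log(1/r_{\min}).
\]
For $\beta=(\beta_1,\dots,\beta_m)\in\mathbb R^{mn}$ define
\[
B(\beta)_{i_1\dots i_m}=e^{\sum_k\beta_{ki_k}-\Lambda C_{i_1\dots i_m}},\qquad
\varphi(\beta)=\log\|B(\beta)\|_1-\sum_k\langle\beta_k,r_k\rangle .
\]
Let $P(\beta)=B(\beta)/\|B(\beta)\|_1$ and let $p_k=p_k(\beta)$ be its marginals. The function $\varphi$ is convex and attains its minimum $\varphi^\star$. Its gradient has blocks $p_k-r_k$ and is $m$-Lipschitz in the Euclidean norm~\cite[Section~2.3]{LHCJ}. We measure infeasibility by
\[
E(\beta)=\sum_k\|p_k-r_k\|_1,\qquad G(\beta)=\sum_k\KL(r_k\|p_k).
\]
The Pinsker and Cauchy--Schwarz inequalities give $E^2\le2mG$.

The Sinkhorn update $S_k$ adds $\log r_k-\log p_k$ to block $k$. It makes the $k$-th marginal exact and lowers $\varphi$ by $\KL(r_k\|p_k)$. A \emph{greedy block} is one that maximizes this divergence.

\subsection{Algorithmic procedures}
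\paragraph{Greedy algorithm.} Algorithm~1 of~\cite{LHCJ} starts at $\beta^0=0$ and sets $\beta^{t+1}=S_K(\beta^t)$, where $K$ is a greedy block at $\beta^t$.

\paragraph{Accelerated algorithm.} Algorithm~4 of~\cite{LHCJ} starts at $x^0=z^0=0$, $\theta_0=1$, $K=1$, and repeats the following steps.
\begin{enumerate}
\item Set $y^t=(1-\theta_t)x^t+\theta_tz^t$ and $z^{t+1}=z^t-\nabla\varphi(y^t)/(m\theta_t)$.
\item Form the candidate $\widehat\beta^t=S_K\big((1-\theta_t)x^t+\theta_tz^{t+1}\big)$.
\item (Monotone search.) Let $\beta^t$ be whichever of $x^t$ and $\widehat\beta^t$ has the smaller value of $\varphi$.
\item Reset $K$ to a greedy block at $\beta^t$, and set $x^{t+1}=S_K(\beta^t)$.
\item Set $\theta_{t+1}=\theta_t(\sqrt{\theta_t^2+4}-\theta_t)/2$.
\end{enumerate}
Here $x,y,z$ stand for $\check\beta,\bar\beta,\tilde\beta$ of~\cite{LHCJ}. Since $1/\theta_{t+1}-1/\theta_t\in[1/2,1]$, the sequence $\theta_t$ decreases and
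\begin{equation}\label{eq:theta}
1/(t+1)\le\theta_t\le2/(t+2).
\end{equation}

Given a tolerance $\tau\in(0,1]$, let $\TG$ and $\TA$ denote the first $t$ with $E(\beta^t)\le\tau$ for the greedy and the accelerated algorithm. The update in~\cite{LHCJ} also adds a constant to the block so that $B=P$. Such constants affect neither $\varphi$ nor $P$. The only unnormalized tensor tested there is $B(0)$, at the start of the greedy algorithm. It yields the same greedy block as $P(0)$, and our bounds hold under either convention.

For both algorithms, the gap $\Delta_t=\varphi(\beta^t)-\varphi^\star$ satisfies
\begin{equation}\label{eq:descent}
\Delta_{t+1}\le\Delta_t-G(\beta^t)/m .
\end{equation}
For the accelerated algorithm, \cite[Lemma~5.2]{LHCJ} gives in addition
\begin{equation}\label{eq:nesterov}
\Delta_t\le\varphi(x^t)-\varphi^\star\le 2m^2nR^2/(t+1)^2\qquad(t\ge1).
\end{equation}

\paragraph{Algorithms for the MOT problem.} To solve~\eqref{eq:mot}, Algorithms~3 and~5 of~\cite{LHCJ} run these two iterations with the parameters and smoothed marginals
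\begin{equation}\label{eq:params}
\Lambda=\frac{2m\log n}{\eps},\qquad\tau=\frac{\eps}{16},\qquad
\tilde r_k=\Big(1-\frac{\eps}{32m}\Big)r_k+\frac{\eps}{32mn}\mathbf 1,
\end{equation}
and round the result $X$. The rounding scheme visits the modes in turn and scales every overfull slice down to its target mass, which gives $X'\le X$. With $\err_k\ge0$ the remaining deficit in marginal $k$, it returns $X'+\err_1\otimes\dots\otimes\err_m/\|\err_1\|_1^{m-1}$. A feasible tensor is left unchanged.

\section{Improved Upper Bounds}\label{sec:upper}
The analysis in~\cite{LHCJ} bounds the oscillation of each dual block by $R$. We show that the blocks cannot all be this large on most of their mass. The estimate holds at every dual point, so it applies to both algorithms.

\subsection{Technical lemmas}
For $b\ge0$ we have
\begin{equation}\label{eq:elem}
u^2\le(2+b)(e^u-1-u)\ \text{ if }u\ge-b,\qquad u(e^u-1)\le(2+b)(e^u-1-u)\ \text{ if }u\le b .
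\end{equation}
Both follow from $e^u\ge1+u+u^2/2$ when $u\ge0$, and from $(2-u)e^u\ge2+u$ when $u\le0$. Comparisons of this kind for bounded likelihood ratios are standard in statistics; see, e.g.,~\cite{BM}.

\begin{lemma}\label{lem:variance}
For every $\beta$ there are $f_1,\dots,f_m\in\mathbb R^n$ such that each $\beta_k-\log p_k-f_k$ is a constant vector, $\|f_k\|_\infty\le\Lambda$, and $\sum_k\langle p_k,f_k^2\rangle\le(\Lambda+1)^2$.
\end{lemma}
\begin{proof}
Let $q_k=e^{\beta_k}/\|e^{\beta_k}\|_1$, $f_k=\log(q_k/p_k)$ and $q=q_1\otimes\dots\otimes q_m$. Then $P=qe^{-\Lambda C}/Z$ with $e^{-\Lambda}\le Z\le1$. Hence $e^{-\Lambda}q\le P\le e^\Lambda q$, and taking marginals gives $\|f_k\|_\infty\le\Lambda$. Moreover,
\[
\sum_k\langle p_k,e^{f_k}-1-f_k\rangle=\sum_k\KL(p_k\|q_k)=\KL(P\|q)-\KL(P\|p_1\otimes\dots\otimes p_m)\le\Lambda .
\]
The first inequality in~\eqref{eq:elem} now yields $\sum_k\langle p_k,f_k^2\rangle\le\Lambda(\Lambda+2)$.
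\end{proof}

The second lemma bounds the dual gap with no explicit dependence on $m$.

\begin{lemma}\label{lem:gap}
For every $\beta$, we have $\varphi(\beta)-\varphi^\star\le6(R+1)\max\{G(\beta),\sqrt{G(\beta)}\}$.
\end{lemma}
\begin{proof}
Let $f$ and $f^\star$ be given by Lemma~\ref{lem:variance} at $\beta$ and at a minimizer, whose marginals are the $r_k$. By convexity,
\[
\varphi(\beta)-\varphi^\star\le\sum_k\langle\log(p_k/r_k),p_k-r_k\rangle+\sum_k\langle f_k-f_k^\star,p_k-r_k\rangle .
\]
The second inequality in~\eqref{eq:elem}, with $u=\log(p_k/r_k)$, bounds the first sum by $(2+\log(1/r_{\min}))G$.

Put $g_k=\sqrt{p_k}-\sqrt{r_k}$. Then $\|g_k\|_2^2\le\KL(r_k\|p_k)$, and
\[
p_k-r_k=2\sqrt{p_k}\,g_k-g_k^2=2\sqrt{r_k}\,g_k+g_k^2 .
\]
Use the first expression for $f$ and the second for $f^\star$, and apply the Cauchy--Schwarz inequality to all blocks at once. Each of $f$ and $f^\star$ contributes at most $2(\Lambda+1)\sqrt G+\Lambda G$. The total is at most $(R+1)(4\sqrt G+2G)$.
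\end{proof}

\subsection{Main result}
We combine Lemma~\ref{lem:gap} with the switching argument of Dvurechensky, Gasnikov and Kroshnin~\cite{DGK}. The first bound below replaces the bound $O(m^2R/\tau)$ of~\cite[Theorem~4.3]{LHCJ}. The second is, up to its constant, the one derived in the proof of~\cite[Theorem~5.3]{LHCJ}.

\begin{theorem}\label{thm:upper}
For all $m\ge2$ and $\tau\in(0,1]$,
\[
\max\{\TG,\TA\}\le2+\frac{24m^{3/2}(R+1)}{\tau},\qquad
\TA\le1+5\Big(\frac{m^4nR^2}{\tau^2}\Big)^{1/3}.
\]
\end{theorem}
\begin{proof}
By~\eqref{eq:descent}, an iteration with $E>\tau$ lowers the gap by at least $\tau^2/(2m^2)$. For either algorithm and every $j\ge1$, the stopping time is therefore at most
\begin{equation}\label{eq:switch}
j+2m^2\Delta_j/\tau^2 .
\end{equation}
The second bound follows from~\eqref{eq:nesterov} with $j=\lceil(m^4nR^2/\tau^2)^{1/3}\rceil$.

For the first, let $\rho=6(R+1)$. Since $\varphi(0)\le m\log n$, $\varphi\ge-\Lambda$ and $r_{\min}\le1/n$, we have $\Delta_0\le m\rho$. While $\Delta_t>\rho$, Lemma~\ref{lem:gap} and~\eqref{eq:descent} give $\Delta_{t+1}\le(1-1/(m\rho))\Delta_t$. Thus $\Delta_{t_0}\le\rho$ for $t_0=\lceil m\rho\log m\rceil$. From then on $\Delta_{t+1}\le\Delta_t-\Delta_t^2/(m\rho^2)$, so that $\Delta_{t_0+i}\le m\rho^2/i$. Apply~\eqref{eq:switch} with $j=t_0+\lceil m^{3/2}\rho/\tau\rceil$ and use $\log m\le\sqrt m$.
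\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}
Our instances have two groups of marginals. The \emph{cycling} marginals have slightly inconsistent targets on a set of small mass $\nu$. The greedy rule corrects them in turn, and each correction moves a common potential by $\gamma$. The inconsistency survives for order $\Lambda/\gamma$ corrections. The \emph{idle} marginals are copies of a single bit. They keep $E$ large, but their divergences are too small for the greedy rule to select them.

Momentum could repair the idle marginals. On the cycling blocks, however, the Euclidean sequence $z^t$ lags behind $x^t$ for order $mn/\nu$ iterations. Moving towards $z^t$ loses more on these blocks than it gains on the bit, so the monotone search refuses the move. Balancing the two time scales produces the cube root.

\subsection{Construction}
Let $m,n\ge3$ and $L=\lceil m/2\rceil$, so that $2\le L\le2m/3$. Blocks $1,\dots,L$ are cycling and the others are idle. Fix $\nu,\gamma>0$ with
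\begin{equation}\label{eq:hyp}
\nu\le10^{-3},\qquad L\gamma\le10^{-2},\qquad\Lambda\ge12\Big(m\log n+\log\frac1{\nu\gamma}\Big).
\end{equation}
In particular $\Lambda\ge100$. Define
\[
\delta=10^{-2}\gamma\sqrt{\nu L},\qquad a=\Big(\sum_{i=0}^{L-1}e^{i\gamma}\Big)^{-1},\qquad c_j=ae^{(L-j)\gamma}\quad(j\in[L]).
\]
Then $\sum_jc_j=1$ and $0.99\le e^{-L\gamma}\le aL\le1$.

\paragraph{Marginals.} Partition $[n]$ into $I_0,I_1,I_2$ with $|I_1|=|I_2|=n_1=\lfloor n/3\rfloor\ge n/5$. The \emph{classes} of a cycling block are $I_0,I_1,I_2$, with target masses $1-\nu$, $\nu(1-a)$, $\nu a$. The classes of an idle block are $I_1$ and its complement, with target masses $\frac12+\delta$ and $\frac12-\delta$. Each target is uniform within classes, so $r_{\min}\ge\nu/(mn)$.

\paragraph{Cost.} For $j\in\{0,\dots,L\}$ and $b\in\{0,1\}$, define a \emph{box} $\mathcal B_{jb}\subset[n]^m$ by the following conditions.
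\begin{itemize}
\item If $j=0$, all cycling indices lie in $I_0$. If $j\ge1$, the $j$-th index lies in $I_2$ and the other cycling indices lie in $I_1$.
\item If $b=1$, all idle indices lie in $I_1$. If $b=0$, none of them does.
\end{itemize}
With $W_0=(1-\nu)/2$ and $W_j=\nu c_j/2$, let
\[
C=\eta\log(|\mathcal B_{jb}|/W_j)\ \text{ on }\mathcal B_{jb},\qquad C=1\ \text{ outside the boxes}.
\]
Since $\nu\gamma\le W_j\le1$, condition~\eqref{eq:hyp} gives $C\ge0$ and $\|C\|_\infty=1$.

\paragraph{Coordinates.} Suppose that $\beta$ is constant on classes, and write $\beta_k(I)$ for its value on $I$ in block $k$. For cycling $j$ and idle $k$, define the linear functionals
\[
h_j=\beta_j(I_1)-\beta_j(I_0),\qquad u_j=\beta_j(I_1)-\beta_j(I_2),\qquad v_k=\beta_k(I_1)-\beta_k(I_0),
\]
and put $h=\sum_jh_j$ and $v=\sum_kv_k$. We call $\beta$ \emph{symmetric} if in addition all $v_k$ are equal. The instance is invariant under permutations within classes and permutations of the idle blocks. At a symmetric point the marginals are therefore uniform within classes, the gradient is symmetric, and $S_j$ preserves symmetry for $j\in[L]$. Define further
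\begin{gather*}
\pi_j=\frac{c_je^{-u_j}}{\sum_ic_ie^{-u_i}},\qquad
\omega=h+\log\sum_ic_ie^{-u_i},\qquad
Q=\frac{\nu e^\omega}{1-\nu+\nu e^\omega},\qquad D=Q-\nu,\\
H=\sum_{k=1}^m\Big(\max_i\beta_{ki}-\beta_k(I_0)\Big).
\end{gather*}
The function $H$ is nonnegative, subadditive and positively homogeneous. Since $dQ/d\omega=Q(1-Q)$,
\begin{equation}\label{eq:D}
|\omega|\le13\gamma\quad\Longrightarrow\quad D=\chi\nu\omega\ \text{ for some }\chi\in[0.9,1.1].
\end{equation}

Let $e_{ji}=p_j(I_i)-r_j(I_i)$ be the error in the mass of class $I_i$ in a cycling block, and let $d=\frac12+\delta-p_m(I_1)$ be the common deficit of the idle blocks. The step $-\nabla\varphi/m$ changes $\beta_j(I_i)$ by $-e_{ji}/(m|I_i|)$, which is at most $\alpha|e_{ji}|$ in absolute value, and it changes $v$ by $\kappa d$. Here
\[
\alpha=\frac1{mn_1}\le\min\Big\{\frac1m,\frac5{mn}\Big\},\qquad
\kappa=\frac{m-L}{m}\Big(\frac1{n_1}+\frac1{n-n_1}\Big)\le\min\Big\{1,\frac5n\Big\}.
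\]
The entries outside the boxes will be controlled by two small quantities,
\begin{equation}\label{eq:small}
\zeta=\frac{\alpha\nu\gamma^2}{\Lambda}\le\frac{\nu\gamma^2}{100L},\qquad
\xi=\frac{\nu\zeta}{6L}\le\min\Big\{\frac{\nu\gamma}{100},\frac\delta{10}\Big\}.
\end{equation}

\subsection{Technical lemmas}
The first lemma expresses the marginals in these coordinates.

\begin{lemma}\label{lem:reduce}
Let $\beta$ be symmetric with $H\le\Lambda/2$. Up to an error of at most $\xi$ in each quantity, $d$ equals $\frac12+\delta-\sigma(v)$, the class masses of a cycling marginal $p_j$ are $(1-Q,\,Q(1-\pi_j),\,Q\pi_j)$, and $(e_{j0},e_{j1},e_{j2})$ equals
\begin{equation}\label{eq:errors}
\big(-D,\ \ D(1-\pi_j)-\nu(\pi_j-a),\ \ D\pi_j+\nu(\pi_j-a)\big).
\end{equation}
\end{lemma}
\begin{proof}
Shift each block so that $\beta_k(I_0)=0$. Then $B(\beta)$ gives mass $W_0e^{bv}$ to $\mathcal B_{0b}$ and mass $W_je^{h-u_j+bv}$ to $\mathcal B_{jb}$ for $j\ge1$. The formulas are therefore exact for $P(\beta)$ conditioned on the union of the boxes.

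Every entry of $B(\beta)$ outside the boxes is at most $e^{H-\Lambda}$, and $W_0\ge1/3$. Thus conditioning changes any probability by at most $3n^me^{-\Lambda/2}$. This is at most $\xi$, because $\xi\ge(\nu\gamma)^2/(2m^2n\Lambda)$, $6\Lambda\le e^{\Lambda/4}$, and $m^2n^{m+1}(\nu\gamma)^{-2}\le n^{3m}(\nu\gamma)^{-2}\le e^{\Lambda/4}$.
\end{proof}

Consider $s$ updates in the cyclic order $1,\dots,L,1,\dots$. Let $N_j^s$ be the number of times block $j$ has been updated, and define its age by
\[
A_j^s=(s-j)\bmod L=L-j+s-LN_j^s .
\]
The ages form a permutation of $0,\dots,L-1$.

\begin{definition}
A symmetric point is \emph{$s$-regular} if
\[
\max_j|u_j-L\gamma N_j^s|\le3\alpha\nu\gamma+2s\zeta,\qquad|\omega|\le\frac\gamma{10},\qquad
\sum_j|h_j|\le3(s+1)\gamma,\qquad0\le v\le1.1\delta .
\]
\end{definition}

Suppose that $s\le\Lambda/(10\gamma)$. The first tolerance is then at most $4\alpha\nu\gamma\le\gamma/10$. At $u=L\gamma N^s$ we have $\pi_j=ae^{\gamma A_j^s}$ exactly. Hence every $s$-regular point satisfies
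\begin{equation}\label{eq:regular}
\begin{gathered}
|\log(\pi_j/a)-\gamma A_j^s|\le\gamma/5,\qquad 0.98/L\le\pi_j\le0.51,\qquad\pi_j-a\le1.01\gamma,\\
H\le\textstyle\sum_j|h_j|+L\gamma/10+v\le0.3\Lambda+1 .
\end{gathered}
\end{equation}
The second lemma shows that the greedy rule follows the cyclic order.

\begin{lemma}\label{lem:greedy}
Let $x$ be $s$-regular with $s\le\Lambda/(10\gamma)$, and let $j\in[L]$ satisfy $j\equiv s+1\pmod L$. Then:
\begin{enumerate}
\item[(a)] $0.6\delta\le d(x)\le1.1\delta$ and $E(x)\ge0.4m\delta$;
\item[(b)] $j$ is the unique greedy block at $x$;
\item[(c)] $S_j(x)$ is $(s+1)$-regular and $|\omega(S_j(x))|\le2\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:reduce} applies by~\eqref{eq:regular}. Part (a) follows from $\frac12\le\sigma(v)\le\frac12+\frac v4$, $\xi\le\delta/10$ and $E\ge2(m-L)d$.

For (b), note that $1-Q$, $Q(1-\pi_i)$ and $Q\pi_i$ are all at least $\nu/(3L)=2\xi/\zeta$. Their logarithms thus differ from those of the true class masses by at most $\zeta$. For every cycling block $i$, it follows that $\KL(r_i\|p_i)$ is within $\zeta$ of
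\[
\kl(\nu\|Q)+\nu F(\log(\pi_i/a)),\qquad\text{where }F(z)=\kl(a\|ae^z).
\]
We have $F'(z)=a(e^z-1)/(1-ae^z)$. For $0\le z<\log(1/a)$, this gives $F'(z)\ge az$ and $F(-z)\le F(z)$. Block $j$ has age $L-1$, so its argument is at least $(L-1.2)\gamma$. All other arguments have absolute value at most $(L-1.8)\gamma$. The divergence of block $j$ therefore exceeds that of any other cycling block by at least
\[
\tfrac12\nu a\gamma^2\big((L-1.2)^2-(L-1.8)^2\big)-2\zeta\ge0.14\nu\gamma^2-2\zeta>0 .
\]
It is itself at least $\frac12\nu a(0.4L\gamma)^2-\zeta\ge0.07\nu L\gamma^2=700\delta^2$. By (a) and the $\chi^2$ bound on $\KL$, an idle block has divergence at most $5\delta^2$. This proves (b).

For (c), first perform the update with the class masses $(1-Q,Q(1-\pi_j),Q\pi_j)$ in place of the true ones. The result has $Q=\nu$ and $\pi_j=a$. That is, it has $\omega=0$ and
\[
u_j=\log\frac{(1-a)c_j}{a}-\log\sum_{i\ne j}c_ie^{-u_i}.
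\]
The right-hand side is $1$-Lipschitz in the maximum norm of $u$, and it equals $L\gamma N_j^{s+1}$ at $u=L\gamma N^s$. So the maximum error in $u$ does not grow. The functional $h_j$ changes by $-\omega+\log\frac{1-a}{1-\pi_j}$, evaluated at $x$, which has absolute value at most $\gamma/10+1.01\gamma/0.49\le2.2\gamma$.

The true update differs from this one by at most $\zeta$ on each class. This changes each of $u_j$, $h_j$ and $\omega$ by at most $2\zeta$. Since $v$ is untouched, (c) follows.
\end{proof}

We now turn to the accelerated algorithm. Put
\[
T^\star=\min\Big\{\frac{\Lambda}{10\gamma},\ \frac{mn}{5000\nu}\Big\}\ge1,\qquad w^t=\theta_tz^{t+1},\qquad\bar v=v(w^0).
\]
Note that $s\alpha\nu\le10^{-3}$ for $s\le T^\star$. We say that $w^t$ is \emph{small} if it is symmetric and
\begin{equation}\label{eq:w}
\max_{j\in[L]}\osc(w_j^t)\le34(t+1)\alpha\nu\gamma,\qquad|h(w^t)|\le10\gamma,\qquad
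0\le b_t\le\delta\min\{5,\,1.1\kappa t\},
\end{equation}
where $b_t=v(w^t)-\theta_t\bar v$. The third lemma propagates this property.

\begin{lemma}\label{lem:momentum}
Let $1\le t\le T^\star-1$. If $x^t$ is $(t+1)$-regular, $v(x^t)=\bar v$, and $w^{t-1}$ is small, then $w^t$ is small.
\end{lemma}
\begin{proof}
Write $s=t+1$, $x=x^t$, $y=y^t$, $\theta=\theta_t$, $\lambda=\theta_t/\theta_{t-1}\le1$ and $w'=\lambda w^{t-1}$. Then
\[
y=(1-\theta)x+w',\qquad w^t=w'-\nabla\varphi(y)/m .
\]
Each cycling block of $w'$ has oscillation at most $\gamma/10$, and $0\le v(w')\le6.1\delta$. Thus $H(y)\le H(x)+1\le\Lambda/2$, and Lemma~\ref{lem:reduce} applies at $y$.

We first estimate $\omega(y)$ and $\pi(y)$. The identity $e^{h-u_j}=e^\omega\pi_j/c_j$ gives
\[
\omega((1-\theta)x)=(1-\theta)\omega(x)+\log\sum_j\pi_j(x)\big(c_j/\pi_j(x)\big)^\theta .
\]
The sum is at most $1$ by H\"older's inequality. It is at least $e^{-2\gamma}$, because $\pi_j(x)/c_j\le e^{(s+1)\gamma}$ by~\eqref{eq:regular} and $\theta\le2/(s+1)$. Adding $w'$, we obtain
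\begin{equation}\label{eq:omega}
|\omega(y)-h(w')|\le3\gamma .
\end{equation}
Next, $\pi_j(y)$ is proportional to $c_j^\theta\pi_j(x)^{1-\theta}e^{-u_j(w')}$, and any two of these numbers have ratio at most $e^{L\gamma}$. So $\pi_j(y)$, like $a$, lies in $[e^{-L\gamma}/L,e^{L\gamma}/L]$. Consequently
\begin{equation}\label{eq:piy}
|\pi_j(y)-a|\le2.1\gamma,\qquad\pi_j(y)\le0.51 .
\end{equation}

\emph{First bound in~\eqref{eq:w}.} By~\eqref{eq:omega} and~\eqref{eq:D}, $|D(y)|\le14.3\nu\gamma$. Then~\eqref{eq:errors} and~\eqref{eq:piy} give $|e_{ji}(y)|\le17\nu\gamma$. The gradient step thus has oscillation at most $34\alpha\nu\gamma$ in each cycling block, as required.

\emph{Second bound.} The gradient step changes $h$ by at most $34L\alpha\nu\gamma\le\gamma$. This settles the case $|h(w')|\le9\gamma$. Otherwise, $D(y)$ has the sign of $h(w')$ and $|D(y)|\ge5.4\nu\gamma$. Since $0.49\cdot5.4>2.11$, both $e_{j1}(y)$ and $-e_{j0}(y)$ have this sign for every $j$. The gradient step then moves $h$ towards zero, so $|h(w^t)|\le10\gamma$.

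\emph{Third bound.} We have $v(y)=\bar v+\lambda b_{t-1}$. Hence $b_t=\Psi(\lambda b_{t-1})$, where
\[
\Psi(b)=b+\kappa\big(\tfrac12+\delta-\sigma(\bar v+b)+\xi'\big)
\]
for some number $\xi'$ with $|\xi'|\le\delta/10$. The function $\Psi$ is increasing and $\Psi(0)\ge0$. Since $\sigma(5\delta)\ge\frac12+1.2\delta$, we also have $\Psi(5\delta)\le5\delta$. Finally, $\Psi(b)\le b+1.1\kappa\delta$ for $b\ge0$. These facts give the claim.
\end{proof}

The last lemma shows that the momentum is never used after the initial iteration.

\begin{lemma}\label{lem:reject}
Let $n\ge m$ and $0\le t\le T^\star-1$. Then the accelerated iterate $\beta^t$ is $(t+1)$-regular. If $t\ge1$, then moreover $\varphi(\widehat\beta^t)>\varphi(x^t)$, so that $\beta^t=x^t$.
\end{lemma}
\begin{proof}
We argue by induction, showing also that $v(\beta^t)=\bar v$ and that $w^t$ is small.

At the origin $D=0$ and $\pi=c$, so $|e_{ji}|\le1.02\nu\gamma$. Thus $w^0=-\nabla\varphi(0)/m$ has oscillation at most $3\alpha\nu\gamma$ in each cycling block. It satisfies $|\omega(w^0)|\le3(L+1)\alpha\nu\gamma\le\gamma/10$ and $\bar v=\kappa d(0)\in[0,1.1\delta]$. So $w^0$ is small and $0$-regular. Smoothness gives $\varphi(w^0)<\varphi(0)$, whence $\beta^0=S_1(w^0)$. This point is $1$-regular by Lemma~\ref{lem:greedy}.

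Now let $t\ge1$, and write $s=t+1$, $x=x^t$, $\theta=\theta_t$ and $\mu=\min\{s,L\}$. By Lemma~\ref{lem:greedy}, $x=S_K(\beta^{t-1})$ is $s$-regular, $|\omega(x)|\le2\zeta$, and $A_K^s=0$. By Lemma~\ref{lem:momentum}, $w=w^t$ is small. The candidate $\widehat\beta^t$ differs from $(1-\theta)x+w$ only in block $K$, where $\nabla\varphi(x)$ vanishes. Convexity therefore gives
\begin{equation}\label{eq:convex}
\varphi(\widehat\beta^t)-\varphi(x)\ge\langle\nabla\varphi(x),\,w-\theta x\rangle .
\end{equation}

\emph{Idle blocks.} They contribute $-d(x)b_t$ to the right-hand side. Since $n\ge m\ge1.5L$, we have $1.1\kappa\le5/L$ and $b_t\le5\delta\mu/L$. The contribution is at least $-5.5\delta^2\mu/L\ge-0.001\nu\gamma^2\mu$.

\emph{Cycling blocks.} Put $g_K=0$ and $g_j=\nu(\pi_j(x)-a)$ for $j\ne K$. By~\eqref{eq:regular},
\[
0.79\,\nu\gamma A_j^s/L\le g_j\le1.01\nu\gamma .
\]
Since $|D(x)|\le2.2\nu\zeta$, the vector $(e_{j0},e_{j1},e_{j2})$ at $x$ is within $\zeta$ of $(0,-g_j,g_j)$ in $\ell_1$, and both vectors sum to zero. Also $\osc(w_j-\theta x_j)\le1$, because $|h_j(x)|\le3(s+1)\gamma$, $|u_j(x)|\le(s+L)\gamma$ and $\theta\le2/(s+1)$. Using $\theta\ge1/s$ and $s\ge2$, we find that block $j$ contributes at least
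\[
g_j\big(\theta u_j(x)-u_j(w)\big)-\zeta\ \ge\ g_j\big(L\gamma N_j^s/s-36s\alpha\nu\gamma\big)-\zeta .
\]
To sum these terms, note that $Ls\alpha\nu=\mu\max\{s,L\}\alpha\nu\le10^{-3}\mu$ and
\[
\sum_jA_j^sN_j^s=\sum_{i=0}^{s-1}(i\bmod L)\ge s\mu/8 .
\]
Indeed, the last sum equals $s(s-1)/2$ if $s\le L$, and is at least $\lfloor s/L\rfloor L(L-1)/2$ otherwise. Together with~\eqref{eq:small}, this shows that the cycling blocks contribute at least $(0.098-0.037-0.01)\nu\gamma^2\mu$.

The right-hand side of~\eqref{eq:convex} is thus at least $0.05\nu\gamma^2\mu>0$. Hence $\beta^t=x^t$, which completes the induction.
\end{proof}

\subsection{Main results}
We first show that both bounds of Theorem~\ref{thm:upper} are attained.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $m,n\ge3$, $0<\tau\le c$ and $\Lambda\ge24(m\log n+\log(1/\tau))$.
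\begin{enumerate}
\item[(i)] Some instance with $R\le2\Lambda$ has $\TG\ge c\,m^{3/2}\Lambda/\tau$.
\item[(ii)] If also $n\ge m$ and $\Lambda\le c\,mn/\tau^2$, then some instance with $R\le2\Lambda$ has
\[
\TA\ge c\min\Big\{\frac{m^{3/2}\Lambda}{\tau},\ \Big(\frac{m^4n\Lambda^2}{\tau^2}\Big)^{1/3}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take any $\nu$ with
\begin{equation}\label{eq:nu}
10^9\tau^2/m\le\nu\le10^{-3},
\end{equation}
and set $\gamma=300\tau/(m\sqrt{\nu L})$, so that $\delta=3\tau/m$. Then $L\gamma\le300\tau/\sqrt{m\nu}\le10^{-2}$ and $\nu\gamma\ge\tau^2/m^2$. Hence~\eqref{eq:hyp} holds, and $r_{\min}\ge\nu/(mn)$ gives $R\le2\Lambda$.

By Lemma~\ref{lem:greedy}(a), an $s$-regular point with $s\le\Lambda/(10\gamma)$ has $E\ge1.2\tau$. The unnormalized tensor $B(0)$ also fails the stopping test, since each of its idle marginals gives $I_1$ mass at most $\frac12+\xi$. The origin is $0$-regular, so Lemma~\ref{lem:greedy} yields $\TG>\Lambda/(10\gamma)$. For $n\ge m$, Lemma~\ref{lem:reject} yields $\TA\ge\lfloor T^\star\rfloor\ge T^\star/2$. Therefore
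\begin{equation}\label{eq:tradeoff}
\TG\ge10^{-4}\,\frac{m^{3/2}\sqrt\nu\,\Lambda}{\tau},\qquad
\TA\ge10^{-4}\min\Big\{\frac{m^{3/2}\sqrt\nu\,\Lambda}{\tau},\ \frac{mn}{\nu}\Big\}.
\end{equation}
For (i), take $\nu=10^{-3}$. For (ii), let $\nu_0=(n\tau/(\sqrt m\Lambda))^{2/3}$. At $\nu=\nu_0$, both terms of the minimum equal $(m^4n\Lambda^2/\tau^2)^{1/3}$. Take $\nu=10^{-3}\min\{1,\nu_0\}$. This choice satisfies~\eqref{eq:nu} when $c$ is small enough, and it gives (ii).
\end{proof}

We can now state the complexity of the complete approximation algorithms. Recall $U$ and $V$ from~\eqref{eq:UV}.

\begin{theorem}\label{thm:mot}
There is an absolute constant $\eps_0>0$ such that the following holds for all $m,n\ge3$ and $0<\eps\le\eps_0$. Run the algorithms with~\eqref{eq:params}, and take the worst case over all marginals and all nonnegative costs with $\|C\|_\infty=1$.
\begin{enumerate}
\item[(i)] The greedy algorithm takes $\Theta(U)$ iterations.
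\item[(ii)] The accelerated algorithm takes $O(\min\{U,V\})$ iterations. If $n\ge m$, it takes $\Omega(\min\{U,V,mn/\eps\})$ iterations. In particular, it takes $\Theta(\min\{U,V\})$ iterations if $n/\log n\ge m^{3/2}\eps^{-1/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
After smoothing, $R\le\Lambda+\log(32mn/\eps)=O(\Lambda)$. The upper bounds follow from Theorem~\ref{thm:upper}.

Every probability vector with entries at least $\eps/(32mn)$ is the smoothed version of a probability vector. So the marginals of our construction arise from~\eqref{eq:params} whenever $\nu\ge\eps$. For $\eps_0$ small enough, we have $\Lambda\ge24(m\log n+\log(1/\tau))$, and every $\nu\in[\eps,10^{-3}]$ satisfies~\eqref{eq:nu}. Apply~\eqref{eq:tradeoff} with $\nu=10^{-3}$ for (i), and with $\nu=\max\{\eps,10^{-3}\min\{1,\nu_0\}\}$ for (ii). Finally, the condition $n/\log n\ge m^{3/2}\eps^{-1/2}$ is equivalent to $mn/\eps\ge V$, and it implies $n\ge m$.
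\end{proof}

\begin{remark}
The accelerated complexity is $\Theta(V)$ throughout the range $\eps^{-1/2}\le n/(m^{3/2}\log n)\le\eps^{-2}$, and it is $\Theta(U)$ beyond that range. For example, let $m=3$ and let $n$ be of order $1/\eps$. Up to logarithms, the greedy algorithm then needs $\eps^{-2}$ iterations and the accelerated one needs $\eps^{-5/3}$, while the method of~\cite{TDGU} needs at most $\eps^{-3/2}$. The three worst-case complexities are thus polynomially separated.
\end{remark}

\begin{remark}
The lower bounds also settle two discrepancies in~\cite{LHCJ}. Theorem~5.3 there is stated with $(\sqrt n\,mR/\tau)^{2/3}$, while its proof ends with $(\sqrt n\,m^2R/\tau)^{2/3}$. The iteration count behind Theorem~5.4 is stated with $(\log n)^{1/3}$, while substitution gives $(\log n)^{2/3}$. By Theorems~\ref{thm:lower} and~\ref{thm:mot}, the larger expression is necessary in both cases.
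\end{remark}

\section{Other Regularization Parameters and Stopping Rules}\label{sec:tuning}
A large residual does not by itself imply that the rounded plan is poor, and the value of $\eta$ in~\eqref{eq:params} might be too conservative. We show that neither possibility improves the dependence on $n$ and $\eps$. In this section, constants may depend on $m$.

\begin{theorem}\label{thm:tuning}
For every $m\ge3$ there are $c,\eps_0>0$ with the following property. Let $n\ge m$ be a multiple of $6$, let $0<\eps\le\eps_0$, and let $\eta>0$ be arbitrary. There is an instance with $\|C\|_\infty=1$ and positive marginals on which the accelerated algorithm produces no iterate with
\[
t<\Big\lfloor c\min\Big\{\frac{n^{1/3}(\log n)^{2/3}}{\eps^{4/3}},\ \frac{\log n}{\eps^2}\Big\}\Big\rfloor
\]
for which $P(\beta^t)$ rounds to an $\eps$-approximate plan. If $n/\log n\ge\eps^{-1/2}$, the same holds when the algorithm is run on marginals smoothed as in~\eqref{eq:params}.
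\end{theorem}
\begin{proof}
\emph{Case 1: $\eta\ge4\eps/\log n$.} Take uniform marginals, which smoothing does not change. Let the cost be $0$ on the tuples $(i,\dots,i)$, $1$ on the tuples $(i,\dots,i,i+1)$ with indices modulo $n$, and $4\eps$ elsewhere. The optimal value is $0$. By invariance under simultaneous cyclic shifts, $P(0)$ is feasible. So $\nabla\varphi(0)=0$ and $P(\beta^t)=P(0)$ for all $t$. The ratio of the off-diagonal to the diagonal mass of $P(0)$ is at least $(n^2-2)e^{-4\eps/\eta}\ge1$. Its cost is therefore at least $2\eps$.

\emph{Case 2: $\eta<4\eps/\log n$.} Use the construction of Section~\ref{sec:lower} with
\[
\delta=40m\eps,\qquad\nu=\frac{10^{-6}}{m}\min\Big\{1,\Big(\frac{n\eps^2}{\log n}\Big)^{2/3}\Big\},\qquad\gamma=\frac{100\delta}{\sqrt{\nu L}} .
\]
Here $L\gamma=O(\eps^{1/3})$, $\nu\gamma=\Omega(\eps^{5/3})$ and $\Lambda>\log n/(4\eps)$, so~\eqref{eq:hyp} holds for small $\eps$. Moreover $T^\star=\Omega(\min\{\sqrt\nu\,\eps^{-2}\log n,\ n/\nu\})$, which is of the required order.

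We make one change. Color half of each of $I_0,I_1,I_2$ red and the other half blue, keep only the monochromatic tuples in each box, and define $C$ by the same formula. The instance is invariant under color-preserving permutations within classes, a simultaneous exchange of the colors, and permutations of the idle blocks. So the marginals at symmetric points are still uniform within classes. The box masses and the bound on the other entries are unchanged. Lemmas~\ref{lem:reduce}--\ref{lem:reject} therefore remain valid, and $d(\beta^t)\ge0.6\delta$ for $t<\lfloor T^\star\rfloor$.

Consider the rounding of such an iterate. Since $X'\le P(\beta^t)$, the added rank-one tensor has mass $\|\err_m\|_1\ge0.6\delta$. By symmetry, each $\err_k$ gives equal mass to the two colors. A fraction $1-2^{1-m}\ge3/4$ of the added mass thus lies on tuples that are not monochromatic and have cost $1$. The rounded plan costs at least $0.45\delta=18m\eps$.

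To bound the optimal value, choose $j=0$ with probability $1-\nu$ and each $j\in[L]$ with probability $\nu a$. With the remaining probability $\nu(1-La)\le\nu L\gamma$, put all cycling indices in $I_1$. Independently choose $b=1$ with probability $\frac12+\delta$, and draw a uniform monochromatic tuple of the resulting pattern. This plan is feasible. Since $W_0\ge1/3$ and $W_j\ge\nu/(3L)$, it costs at most
\[
\nu L\gamma+\eta\big(m\log n+\log3+\nu\log(3L/\nu)\big)\le100\delta\sqrt{\nu L}+3\eta m\log n\le16m\eps .
\]
The rounded plan is thus suboptimal by at least $2m\eps$.

For the last assertion, replace $\nu$ by $\max\{\nu,\eps\}$ and define $\gamma$ by the same formula. For small $\eps$, we still have~\eqref{eq:hyp} and $\nu\le10^{-6}/m$. Since $n/\log n\ge\eps^{-1/2}$, the bound on $T^\star$ keeps its order. Take as input the marginals $r_k'$ whose smoothed versions are the $r_k$. They are color-symmetric and satisfy $\sum_k\|r_k'-r_k\|_1\le\eps/16$. Rounding to $r'$ lowers our bound $18m\eps$ by less than $\eps$. The optimal value rises by at most $\eps/8$, because rounding moves a tensor in $\ell_1$ by at most twice its total marginal error~\cite[Theorem~4.4]{LHCJ}. The remaining gap exceeds $\eps$.
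\end{proof}

\section{Conclusion}\label{sec:concl}
The two guarantees of~\cite{LHCJ} leave different amounts of room. The analysis of the greedy algorithm loses exactly a factor $\sqrt m$. The analysis of the accelerated algorithm loses only a constant, simultaneously in $m$, $n$ and $\eps$, over the range $\eps^{-1/2}\le n/(m^{3/2}\log n)\le\eps^{-2}$.

Three questions remain open. First, our lower bounds use the greedy rule, and the sharp powers of $m$ refer to the stopping criterion of~\cite{LHCJ}. We do not know whether the exponent $4/3$ persists under cyclic or random block selection. Second, for $n/\log n<m^{3/2}\eps^{-1/2}$ the smoothing step excludes our lightest instances, and Theorem~\ref{thm:mot}(ii) leaves a gap. Third, the construction needs two cycling marginals and an idle one, so it does not decide whether the accelerated algorithm is faster for classical optimal transport with $m=2$.

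\end{document}
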